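# Certifying the Proximity Operator of ℓ1/ℓ2 by Sums of Squares: Degree Lower Bounds and Sharp Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximity operators of $\ell_1/\ell_2$ and of its square both reduce to a quadratic program on the nonnegative part of the unit sphere. Jia, Prater-Bennette and Shen solved this program for the square by a multiplier criterion, and observed that their approach fails for $\ell_1/\ell_2$. We show that polynomial multipliers of bounded degree cannot repair it. Schmüdgen-type certificates of degree two are always exact for the square. For $\ell_1/\ell_2$, explicit inputs in $\mathbb R^n$ require degree $\Omega(n^{3/4})$, and others require degree $\Omega(n^{1/2})$ even when ordering constraints are added. The normalized error in the optimal value at degree $d$, in the worst case over all inputs and dimensions, is $d^{-4+o(1)}$ without ordering constraints and $d^{-6+o(1)}$ with them.

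**Keywords:** proximity operator, $\ell_1/\ell_2$, sums of squares, degree lower bounds

**MSC Classification:** 90C22, 90C23, 90C26, 41A10

## 1 Introduction

This paper determines how well the proximity operator of $\ell_1/\ell_2$ can be certified by polynomial Lagrange multipliers. For $p=1,2$, let $h_p(u)=(\|u\|_1/\|u\|_2)^p$, with $h_p(0)=0$. Given $\rho>0$, the set $\mathrm{prox}_{\frac1\rho h_p}(x)$ consists of the minimizers of $\frac\rho2\|u-x\|_2^2+h_p(u)$. By symmetry, we may take $x$ in the cone $\mathbb R^n_\downarrow=\{x_1\ge\dots\ge x_n\ge0\}$.

The WRD procedure of Jia, Prater-Bennette and Shen [1] separates the direction of $u$ from its length. With $e$ the all-ones vector, its $w$-step minimizes
$$G_p(w)=(e^\top w)^p-\tfrac\rho2\langle x,w\rangle^2$$
over the nonnegative part $\mathbb S^{n-1}_+$ of the unit sphere. Its last step compares the result with the origin. The optimal value of the proximal problem is $\frac\rho2\|x\|_2^2+G_p^\star$, where
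$$G_p^\star=\min\Big\{0,\ \min_{w\in\mathbb S_+^{n-1}}G_p(w)\Big\}.$$

For $h_2$, the minimizer is obtained in [1] from the multiplier criterion for a quadratic function on a sphere. Section 4.1 of [1] shows that this criterion gives an infeasible point for $h_1$. The authors therefore run a projected gradient method on the sorted part of the unit ball, without a guarantee of global optimality.

A natural repair is to attach multipliers to the sign or ordering constraints and to all their products, and to let these multipliers be sums of squares. Each degree $d$ then gives a semidefinite program [4, 5]. Measuring its error in units of $\rho\|x\|_2^2$, we prove the following.

- For $h_2$, degree two is exact for every input.
- For $h_1$ with sign constraints, exactness can require degree $\Omega(n^{3/4})$. The worst error over all inputs and dimensions is $d^{-4+o(1)}$.
- For $h_1$ with ordering constraints, exactness can require degree $\Omega(n^{1/2})$. The worst error over all inputs and dimensions is $d^{-6+o(1)}$.

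The lower bounds hold even if the multipliers are arbitrary nonnegative polynomials. They limit this type of certificate, and are not lower bounds on the running time of general algorithms. Indeed, Tao [2] derived formulas for the proximal points of $h_1$ in terms of their sparsity; see also [3]. Lemma 2.2 below reflects the same threshold structure.

Several earlier results are related to ours. Quadratic programs on a ball with linear constraints have an exact small relaxation when the constraints do not intersect inside the ball [6], a condition that fails here. Degree lower bounds for easily solved problems are known on the Boolean cube [7]. On continuous domains, the closest results are Stengle's example [8], solved exactly by Henrion [9], and the example of Baldi and Slot [10]; see [11] for a recent account. The first uses a degenerate description of an interval, and the second disappears when products of constraints are allowed. Our examples use the standard constraints, allow all products, and have an objective with a rank-one Hessian.

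Our use of polynomial growth inequalities follows Stengle [8]. Rescaling a certificate near a point to reach an impossible limiting identity is an idea used by Scheiderer [12]. Localization by polynomial weights is related to the reweighting method of [13].

Section 2 defines the certificates and reformulates the $w$-step. Section 3 treats $h_2$. Section 4 constructs the examples for $h_1$, and Section 5 proves that their error exponents are optimal. Section 6 concludes the paper.

## 2 The $w$-Step and its Certificates

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^n$ or $\mathbb C^n$, and $\mathbb B^n_+$ for the nonnegative part of the unit ball. The positive part $z_+$ is taken entrywise. The vector $x_W$ keeps the entries of $x$ indexed by $W$ and is zero elsewhere. The symbols $C,c_0,c_1,\dots$ denote positive absolute constants, and $C$ may change from line to line.

### 2.1 Properties

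Let $g_0=1-\|w\|^2$. We consider two systems of constraints:

- the *orthant case*, where $g_i=w_i$ for $1\le i\le n$;
- the *sorted case*, where $g_i=w_i-w_{i+1}$ for $i<n$ and $g_n=w_n$.

In either case, $\mathcal T_d$ is the cone of polynomials
$$\sum_{S\subseteq\{0,\dots,n\}}\sigma_S\prod_{i\in S}g_i,\tag{1}$$
where each $\sigma_S$ is a sum of squares and each term has degree at most $d$. A polynomial has a *certificate of degree $d$* if it agrees on the unit sphere with a member of $\mathcal T_d$. For $x\ne0$ and $d\ge2$, define
$$\varepsilon_d(\rho,x)=\inf\{\varepsilon\ge0:\ G_1-G_1^\star+\varepsilon\rho\|x\|^2\text{ has a certificate of degree }d\}.$$
Let $\mathcal E(d)$ be its supremum over $n$, $\rho>0$ and $x\in\mathbb R^n_\downarrow\setminus\{0\}$. Superscripts $+$ and $\downarrow$ distinguish the two cases.

**Lemma 2.1.** *The following statements hold in both cases.*

(i) $\mathcal T_a\mathcal T_b\subseteq\mathcal T_{a+b}$.

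(ii) *A linear form that is nonnegative on the cone $\{g_1,\dots,g_n\ge0\}$ belongs to $\mathcal T_1$. Moreover, $\|a\|-\langle a,w\rangle\in\mathcal T_2$ for every $a\in\mathbb R^n$.*

(iii) *Suppose that $\alpha<\beta$ and $Y-\alpha,\ \beta-Y\in\mathcal T_j$. If a univariate polynomial $\phi$ of degree $l$ is nonnegative on $[\alpha,\beta]$, then $\phi(Y)\in\mathcal T_{jl}$.*

*Proof.* For (i), absorb repeated factors into the squares. In (ii), the linear form is a nonnegative combination of $g_1,\dots,g_n$. For a unit vector $a$, we have $2-2\langle a,w\rangle=\|w-a\|^2+g_0$.

Item (iii) follows from the Markov–Lukács theorem. It writes $\phi(t)$ as $A^2+(t-\alpha)(\beta-t)B^2$ or as $(t-\alpha)A^2+(\beta-t)B^2$, with terms of degree at most $l$. ∎

### 2.2 Reformulation

Put $\lambda=1/\rho$, $s=e^\top w$ and $y=\langle x,w\rangle$. For $c\ge0$, define
$$f(w)=\lambda s+c-\tfrac12y^2,$$
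$$r(\tau)=c+\tfrac12\tau^2,\qquad z(\tau)=\tau x-\lambda e,\qquad N(\tau)=r(\tau)^2-\|z(\tau)_+\|^2.$$
Since $G_1$ is concave, $G_1^\star$ is its minimum on $\mathbb B^n_+$. Hence $f=\lambda(G_1-G_1^\star)$ exactly when $\min_{\mathbb B_+^n}f=0$. In that case, $\varepsilon_d$ concerns certificates for $f+\varepsilon\|x\|^2$.

**Lemma 2.2.** *The function $f$ is nonnegative on $\mathbb B^n_+$ if and only if $N$ is nonnegative on $\mathbb R$.*

*Proof.* For every $\tau$,
$$f(w)=r(\tau)-\langle z(\tau),w\rangle-\tfrac12(y-\tau)^2.\tag{2}$$
Thus $f(w)=\min_\tau\{r(\tau)-\langle z(\tau),w\rangle\}$. Minimizing over $w$ first gives $\min_{\mathbb B_+^n}f=\min_\tau\{r(\tau)-\|z(\tau)_+\|\}$, and $r\ge0$. ∎

## 3 Certificates for $h_2$

The squared ratio needs only an elementary separation argument, which we include for comparison.

**Proposition 3.1.** *For all $\rho>0$ and $x\in\mathbb R^n_\downarrow$, the polynomial $G_2-G_2^\star$ has a certificate of degree two in both cases.*

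*Proof.* Let $a=\sqrt{\rho/2}\,x$ and $\beta=-G_2^\star\ge0$. By homogeneity,
$$\langle a,w\rangle\le(s^2+\beta\|w\|^2)^{1/2}\qquad(w\in\mathbb R^n_+).$$
The right side, extended by $+\infty$ outside $\mathbb R^n_+$, is the support function of the closed convex set
$$\{\alpha e+\sqrt\beta\,b:\ \alpha^2+\|b\|^2\le1\}-\mathbb R^n_+.$$
Hence $a\le a'$ entrywise for some $a'=\alpha e+\sqrt\beta\,b$ with $\alpha^2+\|b\|^2\le1$. On the sphere,
$$G_2-G_2^\star=\big(s^2+\beta\|w\|^2-\langle a',w\rangle^2\big)+\langle a'-a,w\rangle\langle a'+a,w\rangle.$$
The first term is a positive semidefinite form by the Cauchy–Schwarz inequality. The second belongs to $\mathcal T_2$ by Lemma 2.1. ∎

## 4 Lower Bounds for $h_1$

Both examples have a minimizer at which $f$ grows only cubically in one feasible direction. We show that the terms of a low-degree certificate vary too slowly near that point.

### 4.1 A growth estimate

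For $q=(q_2,\dots,q_n)$, let
$$\Pi(q)=\frac{(1-q^\top q,\ 2q)}{1+q^\top q}$$
be the inverse stereographic projection. On real vectors it is $2$-Lipschitz and takes values in the unit sphere.

**Lemma 4.1.** *Let $H$ be a polynomial of degree at most $d$, and let $R>1$. Let $q(\zeta)$ be a polynomial curve of degree at most two, with $\|q(\zeta)\|\le1/3$ for all complex $|\zeta|\le R$. If*
$$|H(\Pi(q(\zeta)))|\le M(1+\zeta^2)^3\qquad(-R\le\zeta\le R),$$
*then $|H(\Pi(q(\mathrm i)))|\le64M\exp(5d/R)$.*

*Proof.* Write $H(\Pi(q))=A/V^d$, where $V=1+q^\top q$ and $A$ is a polynomial of degree at most $4d$. On the disc, $8/9\le|V|\le10/9$. Bernstein's growth inequality [14] gives
$$\max_{|\zeta|\le R}|A|\le(1+\sqrt2)^{4d}\max_{[-R,R]}|A|.$$

Consider $A/(V^d(\zeta+\mathrm i)^6)$ on the upper half-disc. Its modulus is at most $M$ on the diameter. On the arc we have $|\zeta+\mathrm i|^2\ge1+R^2$, so the modulus there is at most $43^dM$.

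The harmonic measure of the arc at $\mathrm i$ is $\frac4\pi\arctan\frac1R$. By subharmonicity of the logarithm of the modulus, the modulus at $\mathrm i$ is at most $43^{4d/(\pi R)}M\le M\exp(5d/R)$. ∎

### 4.2 The orthant case

Define a unit vector $w^\star\in\mathbb R^n_\downarrow$ by
$$w^\star_{n-j}=\frac{j}{4n^{3/2}}\qquad(0\le j\le n-2),$$
with $w_1^\star>0$ fixed by normalization. Let $s^\star=e^\top w^\star$, and let $\lambda>0$ solve $\lambda^2(n-s^{\star2})=1-\lambda s^\star$. Set
$$r_0=1-\lambda s^\star,\qquad x=r_0w^\star+\lambda e,\qquad \rho=1/\lambda,\qquad c=r_0-\tfrac12.\tag{3}$$
As $n\to\infty$, we have $s^\star/\sqrt n\to1/8$, $\lambda\sqrt n\to0.946\ldots$ and $r_0\to0.881\ldots$.

**Theorem 4.2.** *There is $c_0>0$ such that, for all sufficiently large $n$, the input (3) satisfies*
$$\varepsilon_d^+(\rho,x)\ge c_0n^{-3}\qquad\text{whenever }d\le c_0n^{3/4}.$$

*Proof.* **Step 1: the minimum.** Direct calculation gives $\langle x,w^\star\rangle=1$ and $\|x\|^2=1+r_0$. Hence $f(w^\star)=0$ and
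$$r(1+u)^2-\|z(1+u)\|^2=u^3+\tfrac14u^4.\tag{4}$$
This proves $N(\tau)\ge0$ for $\tau\ge1$. The case $\tau\le0$ is trivial.

For the remaining values, write $\tau=1/t$ with $t\ge1$. Then (4) gives
$$t^2N(1/t)=\lambda^2\sum_i(t-x_i/\lambda)_+^2-\tfrac14(3t^2-8t+6-t^{-2}).$$
This $C^1$ function and its derivative vanish at $t=1$. Counting the indices with $x_i/\lambda<t$ shows that its second derivative is almost everywhere at least
$$\min\{2\lambda^2(n-1),\ 8\lambda^3n^{3/2}(t-1)\}-\tfrac32(1-t^{-4}).$$
This is nonnegative for large $n$, because $\frac32(1-t^{-4})\le\min\{\frac32,6(t-1)\}$. By Lemma 2.2, $\min_{\mathbb B^n_+}f=0$.

**Step 2: the flat direction.** Let $\hat w(u)=z(1+u)/\|z(1+u)\|$. The curve $\Pi^{-1}(\hat w(u))$ has entries
$$\frac{r_0w_i^\star+ux_i}{\|z(1+u)\|+r_0w_1^\star+ux_1}\qquad(i\ge2).$$
For $|u|\le c_1$, it equals $q^\star+u\xi+O(u^2)$ in norm, uniformly in $n$. Here
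$$\|q^\star\|\le\tfrac1{10},\qquad q_n^\star=0,\qquad q^\star_{n-j}\ge\frac j{8n^{3/2}},\qquad|\xi_i|\le\frac C{\sqrt n},\qquad\xi_n>0.$$
For a unit vector $w$, equation (2) at $\tau=1+u$ gives $f(w)\le r-\|z\|+\frac12\|z\|\,\|w-\hat w(u)\|^2$. Combining this with (4), we obtain, for real $|u|\le c_1$ and real $b$,
$$f(\Pi(q^\star+u\xi+b))\le\frac{u^3}{2r_0}+C(u^4+\|b\|^2).\tag{5}$$

Choose $u_0=c_2/n$, with $c_2\le1/2$, so that $q_i^\star+u\xi_i\ge0$ for $i<n$ and $|u|\le u_0$. Suppose that $f+\varepsilon$ has a certificate of degree $d$, where $\varepsilon=10^{-3}u_0^3$. Let $H$ be the sum of the terms in (1) with $n\in S$. Then:

- $H$ is divisible by $w_n$;
- $H\ge0$ on $\mathbb S^{n-1}_+$;
- $H\le f+\varepsilon$ at every unit vector with $w_1,\dots,w_{n-1}\ge0$.

**Step 3: a complex bound.** Let $K\ge1$ be a constant to be chosen, and put $\eta=K/n$. The constants $C,c_3$ below do not depend on $K$, and $n$ is large in terms of $K$. Define
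$$\Phi(u,h)=H(\Pi(q^\star+u\xi+he_n)),$$
where $e_n$ is the last coordinate vector. We claim that if $d\le R:=c_3\eta^{-3/4}$, then
$$|\Phi(u,h)|\le C\eta^3\qquad(u,h\in\mathbb C,\ |u|\le\eta,\ |h|\le\eta^{3/2}).\tag{6}$$

Put $\Delta=u\xi+he_n$ and
$$\kappa_i=\min\{\eta|\xi_i|,\ \eta^2\xi_i^2/q_i^\star\}\quad(i<n),\qquad\kappa_n=\eta\xi_n+\eta^{3/2}.$$
For $j\ge1$ we have $\kappa_{n-j}\le C\eta n^{-1/2}\min\{1,K/j\}$, so $\|\kappa\|\le C\eta^{3/2}$. Consider the curve
$$q(\zeta)=q^\star+\operatorname{Re}\Delta+\zeta\operatorname{Im}\Delta+(1+\zeta^2)\kappa.$$
It satisfies $q(\mathrm i)=q^\star+\Delta$. If $c_3$ is small, then $\|q(\zeta)\|\le1/3$ for $|\zeta|\le R$.

For real $|\zeta|\le R$, write $Z=\sqrt{1+\zeta^2}$. By the choice of $\kappa$,
$$q_i(\zeta)\ge q_i^\star-|\Delta_i|Z+\kappa_iZ^2\ge0.$$
Thus $\Pi(q(\zeta))\in\mathbb S^{n-1}_+$. Moreover, $q(\zeta)=q^\star+u'\xi+b$ with $|u'|\le\eta Z$ and $\|b\|\le C\eta^{3/2}Z^2$. By (5), $0\le H(\Pi(q(\zeta)))\le C\eta^3Z^6$. Lemma 4.1 now proves (6).

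**Step 4: the contradiction.** Since $w_n$ divides $H$, we have $\Phi(u,-u\xi_n)=0$. Also $|u\xi_n|\le CK^{-1/2}\eta^{3/2}$ for $|u|\le\eta$. Let $\varphi(u)=\Phi(u,0)$. For large $K$, Cauchy's estimate in $h$ gives $|\varphi(u)|\le CK^{-1/2}\eta^3$ on $|u|\le\eta$. Cauchy's estimate in $u$ then gives
$$|\varphi'''(u)|\le CK^{-1/2}\qquad(|u|\le u_0).\tag{7}$$

On the other hand, (5) and the three properties of $H$ give
$$\varphi(-u_0)\le-\tfrac13u_0^3,\qquad\varphi(0)=0,\qquad\varphi(u_0/10)\le0.002\,u_0^3,\qquad\varphi(u_0/5)\ge0.$$
The third divided difference at these four points is
$$\frac1{u_0^3}\left(-\frac{\varphi(-u_0)}{1.32}-\frac{\varphi(u_0/10)}{0.011}+\frac{\varphi(u_0/5)}{0.024}\right)>\frac1{20}.$$
It equals $\varphi'''/6$ at some intermediate point. This contradicts (7) once $K$ is a large absolute constant. Since $\|x\|^2\le2$, the theorem follows. ∎

### 4.3 The sorted case

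The preceding proof moves $w_n$ past its neighbors, which the ordering constraints forbid. We therefore use a different obstruction. For $U\in\mathbb R^3$, let
$$\Gamma(U)=U_1^3+9U_2^2+16U_3^2-18U_1U_2-32U_1U_3+24U_2+176U_3.$$
Put $\ell_1=U_1-U_2$, $\ell_2=U_2-U_3$, $\ell_3=U_3$, and $\ell_J=\prod_{j\in J}\ell_j$.

**Lemma 4.3.** *There is no identity $\Gamma=\sum_{J\subseteq\{1,2,3\}}\sigma_J\ell_J$ in which each $\sigma_J$ is a nonnegative polynomial on $\mathbb R^3$ of degree at most $3-|J|$.*

*Proof.* Suppose that such an identity exists. The polynomial $\Gamma$ vanishes at
$$U'=(4,\tfrac83,0)\qquad\text{and}\qquad U''=(10,\tfrac{26}3,\tfrac92).$$
All $\ell_j$ are positive at $U''$, so all $\sigma_J$ vanish there. Those with $|J|\ge2$ are constant, and hence zero. Similarly, $\sigma_\emptyset,\sigma_1,\sigma_2$ vanish at $U'$.

For $t\ge0$, we have $0\le\sigma_\emptyset(t,0,0)\le t^3$. Since $\sigma_\emptyset$ has degree at most two, it vanishes on the first axis. The zero set of a nonnegative quadratic is affine. Here it also contains $U'$ and $U''$, so $\sigma_\emptyset=0$.

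The nonnegative quadratics $\sigma_1,\sigma_2$ vanish at both $U'$ and $U''$. They are therefore constant in the direction $U''-U'=(6,6,\frac92)$. Differentiating the identity in this direction at $(0,t,0)$ gives
$$936=\tfrac32\sigma_2(0,t,0)+\tfrac92\sigma_3(0,t,0).$$
So $\sigma_2(0,t,0)$ is bounded. But the identity itself gives $\sigma_2(0,t,0)-\sigma_1(0,t,0)=9t+24$, which is impossible for large $t$. ∎

Let $n=m+26$, and let $\lambda>0$ solve $m\lambda^2=1-\lambda$. Writing $\mathbf 1_j$ for a block of $j$ ones, set
$$x=\big(1,\ \lambda\mathbf 1_m,\ \lambda(1-\tfrac43\lambda^2)\mathbf 1_9,\ \lambda(1-\tfrac{11}2\lambda^2)\mathbf 1_{16}\big),\qquad\rho=1/\lambda,\qquad c=\tfrac12-\lambda.\tag{8}$$

**Theorem 4.4.** *There is $c_0>0$ such that, for all sufficiently large $n$, the input (8) satisfies*
$$\varepsilon^\downarrow_d(\rho,x)\ge c_0n^{-3}\qquad\text{whenever }d\le c_0n^{1/2}.$$

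*Proof.* **Step 1: the minimum.** We have $f(e_1)=0$ and $r(\tau)-z_1(\tau)=\frac12(\tau-1)^2$. For $\tau\le1$, only $z_1$ can be positive, so $N(\tau)\ge0$. For $t\ge0$,
$$N(1+\lambda^2t)\ge\lambda^6\big(t^3-(3t-4)_+^2-(4t-22)_+^2\big).$$
The bracket equals $t^3$ on $[0,\frac43]$, equals $(t-1)(t-4)^2$ on $[\frac43,\frac{11}2]$, and equals $(t-5)(t-10)^2$ afterwards. By Lemma 2.2, $\min_{\mathbb B^n_+}f=0$.

**Step 2: rescaling.** Define
$$q(U)=\tfrac12\lambda^3(U_1\mathbf 1_m,\ U_2\mathbf 1_9,\ U_3\mathbf 1_{16}),\qquad w(U)=\Pi(q(U)).$$
Then $\|q(U)\|\le\lambda^2\|U\|$. With $\nu=1-w_1$, $s'=s-w_1$ and $y'=y-w_1$, we have
$$f=(1-\lambda)\nu+(\lambda s'-y')-\tfrac12(y'-\nu)^2.$$
For real $U$ with $B:=1+\|U\|\le\lambda^{-2}$,
$$\begin{aligned}
\nu&=\tfrac12\lambda^4(1-\lambda)U_1^2+\tfrac12\lambda^6(9U_2^2+16U_3^2)+O(\lambda^8B^4),\\
y'&=\lambda^2(1-\lambda)U_1+\lambda^4(9U_2+16U_3)+O(\lambda^6B^3),\\
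\lambda s'-y'&=\lambda^6(12U_2+88U_3)+O(\lambda^{10}B^3).
\end{aligned}$$
The terms $\frac12\lambda^4(1-\lambda)^2U_1^2$ cancel, and we obtain
$$2\lambda^{-6}f(w(U))=\Gamma(U)+O(\lambda B^3+\lambda^2B^4).\tag{9}$$
In particular, the left side is $O(B^3)$ in this range.

**Step 3: the limiting certificate.** Suppose that the theorem fails. Then, along a sequence $n\to\infty$, the polynomials $f+\varepsilon$ have certificates of degree $d$ with $d\lambda\to0$ and $\varepsilon\lambda^{-6}\to0$.

At $w(U)$, the constraints $g_{m+1},g_{m+10},g_n$ equal $\lambda^3\ell_j(U)/(1+q^\top q)$ for $j=1,2,3$. The constraint $g_1$ is positive when $q$ is real and $\|q\|\le1/3$. All other constraints vanish.

Let $H_J$ be the sum of the terms of (1) that contain, among $g_{m+1},g_{m+10},g_n$, exactly those indexed by $J$. Put $\Phi_J(U)=2\lambda^{-6}H_J(w(U))$.

Let $U$ range over a fixed compact subset of $\mathbb C^3$, again with $B=1+\|U\|$. The curve
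$$U(\zeta)=\operatorname{Re}U+\zeta\operatorname{Im}U+2B(1+\zeta^2)(3,2,1)$$
satisfies $U(\mathrm i)=U$, and $\ell_j(U(\zeta))\ge0$ for real $\zeta$. Take $R=c_4/(\lambda\sqrt B)$ with $c_4$ small. For large $n$, we have $R>1$ and $1+\|U(\zeta)\|\le\frac13\lambda^{-2}$ on $|\zeta|\le R$.

For $-R\le\zeta\le R$, the point $w(U(\zeta))$ is feasible. Hence (9) gives $0\le\Phi_J(U(\zeta))\le CB^3(1+\zeta^2)^3$. By Lemma 4.1,
$$|\Phi_J(U)|\le CB^3\exp(Cd\lambda\sqrt B).$$
By Montel's theorem, along a subsequence each $\Phi_J$ converges locally uniformly to an entire function $\Psi_J$. Since $|\Psi_J(U)|\le C(1+\|U\|)^3$, it is a polynomial of degree at most three.

Each $\Psi_J$ vanishes on the planes $\ell_j=0$ with $j\in J$, and $\ell_J\Psi_J\ge0$ on $\mathbb R^3$. Thus $\Psi_J=\sigma_J\ell_J$ with $\sigma_J\ge0$. Finally, (9) gives $\sum_J\Psi_J=\Gamma$, contrary to Lemma 4.3. ∎

Both theorems used only that the multipliers in (1) are nonnegative on the sphere.

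## 5 Upper Bounds for $h_1$

We now construct certificates for all inputs. If $y$ is located within a distance $D$, a simple certificate has error $O(D^3)$. We refine this location using a weighted sum of the coordinates near the threshold. The relevant values of that sum are close to an endpoint of its range, where polynomials have finer resolution.

Let $\gamma=1/4$ in the orthant case and $\gamma=1/6$ in the sorted case. Fix $\delta>0$ and $0<\varepsilon<1/3$, and put
$$k=\lceil C_\delta\varepsilon^{-\gamma-\delta}\rceil,\qquad L=\log(1/\varepsilon).$$
We write $A\succeq B$ if $A-B\in\mathcal T_{Ck}$. A polynomial $Y$ is *confined to* $[\alpha,\beta]$ if $Y-\alpha,\ \beta-Y\in\mathcal T_{6k}$.

A smooth function $\psi$ on $[0,\infty)$ is *regular* if $|\psi^{(j)}|\le C_j$ for all $j\ge0$ and $\psi$ is constant on $[C_0,\infty)$. Here the $C_j$ are sufficiently large absolute constants.

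**Lemma 5.1.** *Let $C_\delta$ be large enough in terms of $\delta$. For every regular $\psi$, there is a polynomial of degree at most $k$ that, on $[0,C_0\varepsilon^{-2\gamma}]$, is within $\varepsilon$ of $\psi$ and takes values in the range of $\psi$.*

*Proof.* Let $\Lambda=C_0\varepsilon^{-2\gamma}$ and $\phi(\theta)=\psi(\Lambda\sin^2(\theta/2))$. Where the inner function is at most $C_0$, its first derivative is $O(\sqrt\Lambda)$ and its higher derivatives are $O(\Lambda)$. Hence $\|\phi^{(j)}\|_\infty=O_j(\Lambda^{j/2})$.

Jackson's theorem [14] gives a cosine polynomial of degree at most $k$ with error $O_j(k^{-j}\|\phi^{(j)}\|_\infty)$. This is a polynomial in $\sin^2(\theta/2)$. For $j=\lceil1/\delta\rceil$ and large $C_\delta$, the error is at most $\varepsilon/2$. Contracting toward the midpoint of the range of $\psi$ enforces the range condition and at most doubles the error. ∎

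### 5.1 Special case: a short interval

In this subsection we assume that
$$\|x\|\le1,\qquad0\le c\le\tfrac12,\qquad N\ge0,\qquad x_i\ge\lambda\ \text{ for all }i.\tag{10}$$
Put $\tau_i=\lambda/x_i\in(0,1]$ and $v_i=r(y)w_i\succeq0$. For a polynomial $Y$, define
$$E(Y)=r(Y)^2+\sum_i\big(v_i^2-2x_i(Y-\tau_i)v_i\big).$$

An interval $I=[t-D,t+D]$ is *admissible* if $0<D\le10^{-4}$ and its double $2I:=[t-2D,t+2D]$ lies in $[\frac1{20},2]$. For such an interval, set
$$W=\{i:\ t-110D<\tau_i\le t+2D\},\qquad P(\tau)=r(\tau)^2-\sum_{\tau_i\le t-110D}x_i^2(\tau-\tau_i)^2,$$
$$E_I(Y)=P(Y)+\sum_{i\in W}\big(v_i^2-2x_i(Y-\tau_i)v_i\big).$$
The *children* $I_\pm$ have centers $t\pm D/2$ and half-length $3D/4$. They are admissible, and their index sets lie in $W$. If $Y$ is confined to $I$ and $Y_\pm$ to $I_\pm$, then
$$E(Y)\succeq E_I(Y),\qquad E_I(Y_\pm)\succeq E_{I_\pm}(Y_\pm).\tag{11}$$
Indeed, an index removed on the left contributes $(v_i-x_i(Y-\tau_i))^2$ to the first difference. An index removed on the right contributes $v_i^2+2x_i(\tau_i-Y)v_i\succeq0$. The second difference is treated in the same way.

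**Lemma 5.2.** *If $Y$ is confined to an admissible interval $I$, then $E_I(Y)\succeq-6D^3$.*

*Proof.* Write $I=[\alpha,\beta]$. Let $\tilde P$ be the quadratic Taylor polynomial of $P$ at $t$, plus $3D^3$. Then $P<\tilde P\le P+6D^3$ on $I$, and so
$$M(\tau):=\tilde P(\tau)-\sum_{i\in W}x_i^2(\tau-\tau_i)_+^2>N(\tau)\ge0\qquad(\tau\in I).$$
Let $\tau^\star$ minimize $M(\tau)/(\beta-\tau)^2$ on $[\alpha,\beta)$, with minimum $a>0$. Let $l_i$ be the affine interpolant of $(\tau-\tau_i)_+$ at $\tau^\star$ and $\beta$. Then $l_i(\tau)\ge\tau-\tau_i$ on $I$.

The quadratic $\tilde M=\tilde P-\sum_Wx_i^2l_i^2$ agrees with $M$ at $\beta$, and agrees with it in value and derivative at $\tau^\star$. Hence $\tilde M-a(\beta-\tau)^2$ vanishes at $\tau^\star$ and is positive at $\beta$. Its derivative at $\tau^\star$ is zero if $\tau^\star>\alpha$, and nonnegative if $\tau^\star=\alpha$. In both cases $\tilde M\ge0$ on $I$. Now apply Lemma 2.1 to
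$$E_I(Y)+6D^3=(P+6D^3-\tilde P+\tilde M)(Y)+\sum_{i\in W}\Big((v_i-x_il_i(Y))^2+2x_i(l_i(Y)-Y+\tau_i)v_i\Big).\qquad∎$$

Define $Q(\tau)=P(\tau)-\sum_{i\in W}x_i^2(\tau-\tau_i)^2$. Then $E_I(Y)-Q(Y)$ is a sum of squares. So $E_I(Y)\succeq0$ whenever $Q\ge0$ on $I$ and $Y$ is confined to $I$. The next lemma describes the other case.

**Lemma 5.3.** *Let $I$ be admissible, and suppose that $Q(t_0)<0$ for some $t_0\in I$. Then $\kappa:=P''(t_0)$ is positive, and the following hold.*

(i) *On $2I$, we have $\kappa/2\le P''\le3\kappa/2$ and $P'\le C\kappa D$.*

(ii) *There is $\Theta\in(0,1]$ with $\Theta-\langle x_W,w\rangle\in\mathcal T_2$ and $\Theta/(\kappa D)\le CD^{-6\gamma}$.*

*Proof.* Write
$$Q(t_0+u)=Q(t_0)+Au+Bu^2+t_0u^3+\tfrac14u^4.$$
Let $\mu(h)$ be the sum of $x_i^2$ over $t_0-h<\tau_i\le t+2D$. Since $N\ge0$, for $u\ge3D$ and $h>0$ we have
$$Q(t_0+u)\ge0,\qquad Q(t_0-h)+\mu(h)(h+3D)^2\ge0.\tag{12}$$
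Divide these inequalities by $u$ and $h$, add them, and divide by $u+h$. As $Q(t_0)<0$, this yields
$$B+\frac{(h+3D)^2}{h(h+u)}\mu(h)\ge t_0(h-u)-\tfrac14(h^2-hu+u^2).$$
For $15D\le h\le t_0$, the choices $u=h/2$ and $u=2h$ give
$$B+\mu(h)\ge\tfrac14t_0h,\qquad B+\tfrac12\mu(h)\ge-2t_0h.\tag{13}$$

Take $h_0=t_0-t+110D\in[109D,111D]$. Then $\mu(h_0)=\|x_W\|^2$ and $B+\mu(h_0)=\kappa/2$. By (13),
$$\kappa\ge\tfrac12t_0h_0\ge54t_0D,\qquad\|x_W\|^2\le9\kappa.\tag{14}$$
On $2I$, we have $|P''(\tau)-\kappa|=3|\tau^2-t_0^2|\le27t_0D\le\kappa/2$. The second inequality in (12) gives $A\le Bh_0+\frac32\mu(h_0)h_0$. Therefore $P'(t_0)\le A+2\mu(h_0)h_0\le32\kappa h_0$, and (i) follows.

For (ii), note that $W$ is nonempty, since otherwise $Q=N$ on $I$. In the orthant case, take $\Theta=\|x_W\|$. Then (14) gives $\Theta/(\kappa D)\le CD^{-3/2}$.

In the sorted case we need $\Theta\le C\kappa$. If $\kappa\ge t_0^2/8$, take $\Theta=1$. Otherwise let $V=\{i:\ t_0/2<\tau_i\le t+2D\}$. Since $B\le\kappa/2$, applying (13) with $h=t_0/2$ gives $\|x_V\|^2\ge t_0^2/16$. The entries of $x$ indexed by $V$ differ by a factor of at most four, so
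$$\Theta:=\frac{\|x_W\|_1}{\|x_V\|_1}\le\frac{4\|x_W\|^2}{\|x_V\|^2}\le C\kappa.$$
The set $W$ is a final segment of $V$. Comparing weighted averages gives $\langle x_W,w\rangle\le\Theta\langle x_V,w\rangle$ on $\mathbb R^n_\downarrow$. Lemma 2.1(ii) completes the proof. ∎

**Proposition 5.4.** *Assume (10). If $Y$ is confined to an admissible interval, then $E(Y)+C\varepsilon L\in\mathcal T_{CkL}$.*

*Proof.* By (11), it suffices to treat $E_I(Y)$. If $D^3\le\varepsilon$, Lemma 5.2 applies. If $Q\ge0$ on $I$, then $E_I(Y)\succeq0$.

In the remaining case, we construct $\chi_\pm\succeq0$ with $\chi_++\chi_-=1$, and $Y_\pm$ confined to $I_\pm$, such that
$$E_I(Y)+C\varepsilon\succeq\chi_+E_{I_+}(Y_+)+\chi_-E_{I_-}(Y_-).\tag{15}$$
Iterating (15) terminates after $O(L)$ levels. Each level adds $O(k)$ to the degree and, since the weights sum to one, $O(\varepsilon)$ to the error. So (15) implies the proposition.

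Let $T=\sum_{i\in W}x_iv_i=r(y)\langle x_W,w\rangle$. Since $0\le r\le1$ on $[0,1]$, Lemmas 2.1 and 5.3 give $T,\ \Theta-T\in\mathcal T_6$. The part of $E_I(Y)$ that depends on $Y$ is $P(Y)-2TY$.

First regard $T\ge0$ as a number. Let $t+D\omega$ be the minimizer of $P(\tau)-2T\tau$ on $2I$. Fix smooth functions as follows.

- The function $a_+:\mathbb R\to[0,1]$ is zero for $\omega\le-\frac18$ and one for $\omega\ge\frac18$. Put $a_-=1-a_+$.
- The function $b_+:\mathbb R\to[-\frac14,\frac54]$ equals $\omega$ on $[-\frac18,1]$, satisfies $1\le b_+\le\omega$ for $\omega\ge1$, and is constant on each side of $[-\frac32,\frac32]$. Put $b_-(\omega)=-b_+(-\omega)$.

Then $y_\pm=t+Db_\pm(\omega)$ lies in $I_\pm$, and
$$a_\pm(\omega)\,(P'(y_\pm)-2T)(\tau-y_\pm)\ge0\qquad(\tau\in I).\tag{16}$$
To check the plus sign, suppose that $a_+(\omega)>0$. If $\omega\le1$, then $P'(y_+)=2T$. If $\omega>1$, then $P'(y_+)\le2T$ and $\tau\le y_+$. The minus sign is symmetric.

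As functions of $T/(\kappa D)$, both $a_\pm(\omega)$ and $b_\pm(\omega)$ are regular. Indeed, where $|\omega|<2$, the function $\omega$ is the inverse of the cubic $P'(t+D\omega)/(2\kappa D)$. This cubic has derivative in $[\frac14,\frac34]$ throughout $[-2,2]$, so each derivative of its inverse is bounded by an absolute constant. The functions $a_\pm,b_\pm$ are constant near $\omega=\pm2$. Finally, $\omega=2$ once $T\ge C\kappa D$.

Since $D^3>\varepsilon$, we have $\Theta/(\kappa D)\le C\varepsilon^{-2\gamma}$. Apply Lemma 5.1 to $a_+(\omega)$ and $b_\pm(\omega)$, and substitute the polynomial $T$. This gives $\chi_+$, $\chi_-=1-\chi_+$ and $Y_\pm$ with the required confinement.

The coefficients of $P$ are bounded and $\Theta\le1$. Hence the approximations satisfy (16) up to $C\varepsilon$ for $T\in[0,\Theta]$. Apply Lemma 2.1(iii) to this inequality at the two endpoints $\tau=\alpha,\beta$ of $I$. Combining the results with the weights $(\beta-Y)/(2D)$ and $(Y-\alpha)/(2D)$ gives
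$$\chi_\pm\,(P'(Y_\pm)-2T)(Y-Y_\pm)\succeq-C\varepsilon.$$
Since $P$ is quartic, we have the identity
$$E_I(Y)-E_I(Y_\pm)=(P'(Y_\pm)-2T)(Y-Y_\pm)+(Y-Y_\pm)^2\Big(\tfrac16P''(Y_\pm)+\tfrac13P''\big(\tfrac{Y+Y_\pm}2\big)\Big).$$
The last term is $\succeq0$ by Lemmas 2.1 and 5.3(i). Multiply by $\chi_\pm$, add, and use (11). This proves (15). ∎

### 5.2 General case: arbitrary inputs

**Theorem 5.5.** *There is $c_0>0$ such that, for every $\delta>0$ and all $d\ge2$,*
$$c_0d^{-4}\le\mathcal E^+(d)\le C_\delta d^{-4+\delta},\qquad c_0d^{-6}\le\mathcal E^\downarrow(d)\le C_\delta d^{-6+\delta},$$
*where $C_\delta$ depends only on $\delta$.*

*Proof.* For the lower bounds, take $n$ to be a large multiple of $d^{4/3}$ in Theorem 4.2, and of $d^2$ in Theorem 4.4.

For the upper bounds, note that replacing $(\rho,x)$ by $(\rho\|x\|^2,x/\|x\|)$ changes neither $G_1$ nor $\varepsilon_d$. Call $f$ *normalized* if $\|x\|\le1$, $c\ge0$ and $f\ge0$ on $\mathbb B^n_+$. Every normalized $f$ satisfies $f+1\in\mathcal T_2$. Since $\delta$ is arbitrary, it suffices to show that
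$$f+C\varepsilon L\in\mathcal T_{CkL}\qquad\text{for every normalized }f.\tag{17}$$

**Step 1: truncation.** For $\theta>0$, let $x'$ consist of the entries with $\theta x_i\ge\lambda$. Let $y',f'$ be the corresponding polynomials in the retained variables, with the same $\lambda$ and $c$. Then $f'$ is normalized, and
$$f-f'=\sum_{\theta x_i<\lambda}(\lambda-\theta x_i)w_i+(\theta-y)(y-y')+\tfrac12(y-y')^2.\tag{18}$$
The cone $\mathcal T_d$ in the retained variables is contained in the cone $\mathcal T_d$ in all variables. If no entry is retained, then $f'=c\ge0$.

Taking $\theta=1$, we may assume that all $x_i\ge\lambda$. If $c>1/2$, then $f\succeq0$ directly. We may therefore assume (10). In particular, $1\succeq y\succeq\lambda s\succeq0$.

**Step 2: values of $y$ away from zero.** Fix a finite smooth partition of unity $a_0+\sum_{j\ge1}a_j=1$ on $[0,1]$. Choose it so that $a_0$ is supported in $[0,\frac15]$, and each other $a_j$ is supported in the middle half of an admissible interval $I_j$. Fix regular functions $b_j$ with values in $I_j$ that equal the identity on the support of $a_j$.

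The functions $a_0$ and $a_j/(2r)$ are regular, uniformly in $c\in[0,\frac12]$. Approximate $a_0$, $a_j/(2r)$ and $b_j$ by Lemma 5.1, substitute $y$, and call the results $\chi_0$, $\chi_j$ and $Y_j$.

We have the identity
$$E(Y)+r(y)^2g_0=r(Y)^2+r(y)^2-2r(y)(Yy-\lambda s),$$
whose right side equals $2r(y)f$ at $Y=y$. Consequently,
$$f-\chi_0f-\sum_{j\ge1}\chi_j\big(E(Y_j)+r(y)^2g_0\big)=\phi_0(y)+\phi_1(y)\lambda s,$$
where $\phi_0,\phi_1$ have degree $O(k)$ and are bounded by $C\varepsilon$ in absolute value on $[0,1]$. The right side is $\succeq-C\varepsilon$. Since $C\succeq\chi_j\succeq0$, Proposition 5.4 gives
$$f-\chi_0f+C\varepsilon L\in\mathcal T_{CkL}.\tag{19}$$

**Step 3: values of $y$ near zero.** If $c\ge1/50$, then $c-\tau^2/2\ge0$ on the support of $a_0$. Hence $\chi_0f\succeq-C\varepsilon$, and (17) follows from (19).

If $c<1/50$, use (18) with $\theta=1/5$. It gives $\chi_0f\succeq\chi_0f'-C\varepsilon$, so
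$$f-\chi_0f'+C\varepsilon L\in\mathcal T_{CkL}.\tag{20}$$
The inequality $N(2/5)\ge0$ gives $\frac15\|x'\|\le r(2/5)\le\frac1{10}$. Thus $4f'$, whose data are $(2x',4\lambda,4c)$, is again normalized.

Both $\chi_0$ and $1-\chi_0$ belong to $\mathcal T_{2k}$. Induction on $j$, using (20) and starting from $f+1\in\mathcal T_2$, now gives
$$f+2C\varepsilon L+4^{-j}\in\mathcal T_{CkL+2kj}$$
for every normalized $f$, with $C$ independent of $j$. Taking $j=\lceil L\rceil$ proves (17). ∎

The certificates in (17) are polynomial identities, valid on the whole ball. Theorem 5.5 therefore also holds when the sphere is replaced by the ball, as in the relaxed problem of [1].

## 6 Conclusions

The difference between $h_1$ and $h_2$ observed in [1] persists for polynomial multipliers of every bounded degree. Degree two certifies the $w$-step for $h_2$, while $h_1$ requires a degree that grows as a power of the dimension. For Schmüdgen-type certificates, the dimension-free error exponent for $h_1$ is exactly four with sign constraints and exactly six with ordering constraints.

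We have not shown that degrees of order $n^{3/4}$ and $n^{1/2}$ suffice for exact certificates. It also remains open whether the factors $d^\delta$ in Theorem 5.5 can be removed.
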